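# How unknown may the medium be? Common randomness for source-channel separation over families of doubly exponential size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is known to deliver independent finite-alphabet i.i.d. sources to within given additive distortion levels. Its medium is one of about $2^{2^{n\gamma}}$ known possibilities, where $n$ is the block length. We consider block codes placed on top of the network, with free private randomness and without feedback or relaying. For all message rates below the rate-distortion functions, we give a single-letter formula for the least rate of common randomness that guarantees reliable communication. Under the average error criterion, with positive distortion levels and message rates, $O(\log n)$ shared bits suffice if $\gamma$ is below the smallest of the rate-distortion functions, and linearly many are necessary if it is above. The formula determines the cost of source-channel separation, in closed form when every source has an optimal test channel with distinct rows.

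**Keywords:** source-channel separation, rate-distortion, common randomness, compound networks

## 1. Introduction

A layered architecture lets a designer use a system through its guarantee alone. Agarwal and Mitter (2010) showed that a distortion guarantee is enough for this purpose. A network that delivers independent sources to within given distortion levels can carry bits at all rates below their rate-distortion functions, whatever its medium may be. Consequently it admits a separation architecture. The construction assumes an unlimited supply of common randomness.

The common randomness is there because the medium is unknown. If the medium were known, the random code could be fixed in advance. This suggests a question: *how much ignorance of the medium does a given amount of common randomness pay for?* We measure ignorance by counting. A family of media has exponent $\gamma$ if it has about $2^{2^{n\gamma}}$ members at block length $n$. The media computed by circuits with $2^{n\gamma}$ gates are an example.

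We answer the question under these assumptions:

- The sources are independent and i.i.d. on finite alphabets, and the distortion measures are additive.
- The new layer uses the network once, on a block. It has no feedback and does no relaying.
- All users share a key of $nK$ random bits, which the medium does not see. Private randomness is free.

Let source $X_l$ have entropy $H_l$ and rate-distortion function $r_l>0$ at its distortion level. Theorem 5 gives the least $K$ that guarantees any given message rates $R_l<r_l$ over every family of exponent $\gamma$. It covers both average and maximal error.

Two consequences can be stated at once. First, under average error and with positive distortion levels and message rates, there is a threshold at $\gamma=\min_l r_l$. Below it $O(\log n)$ key bits suffice. Above it the key must have positive rate, however small the message rates are.

Second, suppose that each source has an optimal test channel with distinct rows, as every binary source with $r_l>0$ does. Then the key rate needed for separation is

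$$
\max_{\mathcal S\ne\emptyset}\Big[\min\Big\{\sum_{l\in\mathcal S}(H_l-r_l),\ \gamma-\max_{l\in\mathcal S}r_l\Big\}\Big]^+ \tag{1}
$$

if the bit pipes must have small average error. Here $\mathcal S$ ranges over sets of sources. If the pipes must have small maximal error, the rate is

$$
\min\Big\{\gamma,\ \sum_l H_l\Big\}. \tag{2}
$$

The second entry of the minimum in (1) is not a sum. *While ignorance is limited, one key serves any number of sources. When ignorance is large, their costs add.*

Section 2 reviews earlier work. Section 3 gives the model, and Section 4 explains the answer informally. Section 5 defines codes and error criteria. Section 6 proves the formula, Section 7 applies it to separation, and Section 8 gives examples.

## 2. Previous Work

Agarwal, Sahai and Mitter (2006) proved that a single link with a distortion guarantee carries bits at every rate below the rate-distortion function. They sketched a scheme that uses $O(n\log n)$ shared bits. Agarwal and Mitter (2010) and Agarwal, Mitter and Sahai (2013) extended the result to networks. The latter paper notes that random codes cannot always be dispensed with, and conjectures that they are unnecessary for compact families. Tian, Chen, Diggavi and Shamai (2014) proved separation for independent sources over a known medium. None of these papers relates the amount of randomness to the size of the family.

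Ahlswede (1978) reduced the key to $O(\log n)$ bits for arbitrarily varying channels, which form a family of singly exponential size. Langberg (2004) obtained short keys against an adversary who sees the codeword, by combining list decoding with authentication. We use both ideas. Guruswami and Smith (2016) studied computationally bounded channels, and Bauwens and Zimand (2020) bounded the shared randomness of universal codes for general noise. In these works the noise constraint applies to every input. Our media promise something only about random inputs, and may destroy any rare set of inputs.

The nearest analogue of our threshold that we know is due to Cheraghchi and Guruswami (2016). They showed that $1-\alpha$ is the best guaranteed rate of non-malleable codes for families of $\exp(2^{\alpha n})$ tampering functions. That problem has no shared key and no fidelity criterion.

Coding under a prescribed input law also arises in steganography and watermarking. Wang and Moulin (2008) treat distortion-constrained attackers with unrestricted shared randomness. Jeon, Lee and Lim (2026) give rate-key bounds for watermarking through a generator. Our inputs need only fool the given family, and can be far from i.i.d.

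Our covering step descends from Wyner (1975), and is related to the argument for myopic adversaries of Dey, Jaggi and Langberg (2019). Lemma 3 is an image-size bound of the kind proved by Ahlswede, Gács and Körner (1976). Lemma 4 applies the sampling argument of Han and Verdú (1993) to decoding sets in place of input laws. The function $\varphi$ below is a compound information bottleneck in the sense of Dikshtein, Weinberger and Shamai (2022). The contribution here is the exact dependence on $\gamma$ in a network, with a converse that applies to all codes.

## 3. Model of the system

There are finitely many users and $L$ *flows*. A flow goes from one user to another, and each ordered pair of users has at most one flow. Flow $l$ has an i.i.d. source $X_l$, whose law $p_l$ has full support on a finite set $\mathcal X_l$. The sources are independent.

The reproduction alphabet $\mathcal Y_l$ is finite. The distortion measure $d_l\ge0$ satisfies $\min_y d_l(x,y)=0$ for every $x$, and $d_l^n$ denotes its sum over a block. We fix a *zero-distortion map* from $\mathcal X_l$ to $\mathcal Y_l$. The distortion level is $D_l\ge0$. We put $H_l=H(X_l)$ and $r_l=R_{X_l}(D_l)$, and assume $r_l>0$. Logarithms are binary.

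The physical medium and the existing modems are treated as one black box, as in Agarwal, Mitter and Sahai (2013).

*Definition:* A *medium* of block length $n$ is a transition probability $w$ from $\prod_l\mathcal X_l^n$ to $\prod_l\mathcal Y_l^n$. A *family* is a sequence $(\mathcal W_n)$ of finite nonempty sets of media. It is *admissible* if, with the sources as inputs,

$$
\max_{w\in\mathcal W_n}\Pr\big(d_l^n(X_l^n,Y_l^n)>nD_l\text{ for some }l\big)\to0. \tag{3}
$$

Its *exponent* is $\limsup_n\frac1n\log\log(1+|\mathcal W_n|)$.

The designer knows the family but not the member in use. The medium does not change when the code is chosen. A large family may, however, contain a member suited to each code.

## 4. The question at a high level

This section is informal, and the proofs do not rely on it.

Condition (3) allows a medium to block any set of inputs that the sources rarely produce. A family of exponent $\gamma$ can contain such a medium for every rare set that has a description of about $2^{n\gamma}$ bits. A code must therefore spread its inputs so that no such set catches them.

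Private randomness spreads the inputs at no cost in key. The receiver, however, must cope with that randomness. Suppose that the flow acts as a channel with mutual information $I$. If the code has fewer than $2^{nI}$ codewords per key value, the receiver can decode the private randomness along with the message. The code then has up to $2^{n(K+I)}$ codewords in all. This defeats the family when $I>\gamma-K$.

Channels with $I<\gamma-K$ are the dangerous ones. Against them the message must be readable without decoding the private randomness. This calls for a coarser layer $U$ of the code, and that layer costs key.

For the converse, it is not enough to block the codebook, because a stochastic encoder can be arbitrarily complicated. We describe the *decoder* instead. Seen through a channel of mutual information $I$, every decoder has an approximate description of about $2^{n(K+I)}$ bits. The inputs that it decodes correctly form a set that is short to describe. If the key is too short, that set is also rare, and some medium blocks it.

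## 5. Reliable communication and its cost

*Definition:* In a *code* of rates $\mathbf R=(R_1,\dots,R_L)$ and key rate $K$, flow $l$ carries a message $M_l$ from $\mathcal M_l=\{0,1\}^{\lfloor nR_l\rfloor}$. All users know a random key $C$ that takes at most $2^{nK}$ values. The key, the messages and the users' private randomness are independent. Each user computes the inputs of its outgoing flows from its messages, the key and its private randomness. It decodes its incoming messages from these and the outputs of its incoming flows.

*Definition:* A sequence of codes is *reliable* over a family if the probability that some message is decoded wrongly tends to zero, uniformly over $\mathcal W_n$. Under *average error* the messages are independent and uniform. Under *maximal error* the convergence must also be uniform over message vectors. To treat both criteria together, put

$$
\sigma_l=R_l\ \text{ for average error},\qquad \sigma_l=0\ \text{ for maximal error}.
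$$

*Definition:* $K^*(\mathbf R,\gamma)$ is the infimum of those $K\ge0$ for which every admissible family of exponent at most $\gamma$ has reliable codes of rates $\mathbf R$ and key rate $K$. It is nondecreasing in $\mathbf R$, since messages can be padded with private random bits.

*Notation:* We drop the index $l$ when one flow is under discussion. For a channel $V$ from $\mathcal X$ to $\mathcal Y$, let $Y_V$ be its output on input $X\sim p$, and let $q_V$ be the law of $Y_V$. Auxiliary variables $U$ have finite alphabets, and $U-X-Y_V$ is always a Markov chain. For $0\le R<r$ and real $b$, define

$$
\mathcal V(b)=\{V:\ \mathsf E\,d(X,Y_V)\le D,\ \ I(X;Y_V)\le b\},
$$

$$
\varphi(R,b)=\inf\{I(U;X):\ I(U;Y_V)\ge R\text{ for all }V\in\mathcal V(b)\}.
$$

The function $\varphi$ is nondecreasing in $b$. If $b<r$, then $\mathcal V(b)$ is empty and $\varphi=0$. Otherwise $R\le\varphi\le H(X)$, since $U=X$ is allowed. Finally, put

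$$
\Psi(K)=\sum_{l=1}^L\big[\varphi_l(R_l,\ \gamma-K+R_l-\sigma_l)-\sigma_l\big]^+ . \tag{4}
$$

This function is bounded and nonincreasing in $K$.

*Notation:* $\mathcal T$ is the set of $x\in\mathcal X^n$ whose type is within $n^{-1/3}$ of $p$ in $\ell_1$ norm. Thus $p^n(\mathcal T)\to1$. The joint type of sequences is written $T_{uxy}$, and $\hat I$ is empirical mutual information. For $f:\mathcal Y^n\to[0,1]$, we write $V^nf(x)=\sum_yV^n(y|x)f(y)$ and $q_V^nf=\sum_yq_V^n(y)f(y)$. Binary entropy is denoted by $h$.

We use three standard bounds.

- **(F1)** If $Z^n$ is i.i.d. on $\mathcal Z$ and $y$ is fixed, then $\Pr(\hat I(Z^n;y)\ge a)\le(n+1)^{|\mathcal Z||\mathcal Y|}2^{-na}$. This follows from the method of types.
- **(F2)** Take $N$ i.i.d. variables in $[0,B]$ with mean at most 1. For $a\le1$, their average deviates from its mean by more than $a$ with probability at most $2\exp(-Na^2/(3B))$. This follows from Bernstein's inequality.
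- **(F3)** Suppose that a function of independent variables changes by at most $c_i$ when the $i$th variable changes. Then it falls more than $a$ below its mean with probability at most $\exp(-2a^2/\sum_ic_i^2)$. This is McDiarmid's inequality.

## 6. Basic Theorems

We begin with a stability property of $\varphi$.

**Lemma 1.** *Let $0\le R<r$, let $b$ be real, and let $\delta>0$. There is $\theta>0$ with the following property. Suppose that the law $p'$ of $X'$ satisfies $\|p'-p\|_1\le\theta$. Suppose also that $I(U;Y'_V)\ge R-\theta$ for all $V\in\mathcal V(b)$, where $Y'_V$ is the output of $V$ on input $X'$. Then there is a variable $\tilde U$, jointly distributed with $X\sim p$, such that*

$$
I(\tilde U;X)\le I(U;X')+\delta,\qquad I(\tilde U;Y_V)>R\ \text{ for all }V\in\mathcal V(b).
$$

*In particular, $I(U;X')\ge\varphi(R,b)-\delta$.*

**Proof.** Choose $\tau\in(0,1)$ with $h(\tau)+\tau\log|\mathcal X|\le\delta$. For small $\theta$, the vector $p''=(p-(1-\tau)p')/\tau$ is a probability law, as close to $p$ as we wish.

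Toss a coin. With probability $1-\tau$ use the pair $(U,X')$. With probability $\tau$ draw the input from $p''$ and let the auxiliary variable equal the input. Include the coin in $\tilde U$. The resulting input has law $p$, and the first inequality holds.

Every $V\in\mathcal V(b)$ has mutual information at least $r$ on input law $p$. By uniform continuity it has at least $(R+r)/2$ on input law $p''$, if $\theta$ is small. Conditioning on the coin gives

$$
I(\tilde U;Y_V)\ge(1-\tau)(R-\theta)+\tau(R+r)/2,
$$

which exceeds $R$ for small $\theta$. ∎

The next theorem constructs the codes. The key has a part $C_l$ for each flow and a spare part $C_0$. The coarse layer of flow $l$ uses only $C_l$, while its fine layer uses all the parts.

**Theorem 2.** *Let $k_0,\dots,k_L\ge0$ have sum $\kappa$. Suppose that for each $l$ there are a variable $U_l$ and a number $s_l\ge0$ such that*

1. *$k_l+\sigma_l>I(U_l;X_l)$, or $U_l$ is constant;*
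2. *$\kappa+\sigma_l+s_l>\gamma$;*
3. *every $V$ with $\mathsf E\,d_l(X_l,Y_V)\le D_l$ satisfies $I(U_l;Y_V)>R_l$ or $I(X_l;Y_V)>R_l+s_l$.*

*Then every admissible family of exponent at most $\gamma$ has reliable codes of rates $\mathbf R$ that use $n\kappa+O(\log n)$ key bits.*

**Proof.** By condition 3 and compactness, there is $\eta>0$ such that

$$
\max\{I(U_l;Y_V)-R_l,\ I(X_l;Y_V)-R_l-s_l\}\ge2\eta \tag{5}
$$

for all $l$ and all the channels in that condition. By condition 2, there is $\delta>0$ with $\kappa+\sigma_l+s_l\ge\gamma+\delta$ for all $l$.

*Encoding.* Let $\mathbb F$ be the field with $2^{\lceil2\log n\rceil}$ elements. Identify a message $m$ with the polynomial $m(z)=\sum_{i\ge1}m_iz^i$. Flow $l$ uses two further key symbols $A_l,B_l$, uniform on $\mathbb F$. It forms the *tagged message* $\mu_l=(m_l,\,m_l(A_l)+B_l)$. Whatever the message is, the tag is uniform and independent of $A_l$.

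Thus $\mu_l$ is uniform on a set that we call a *batch*. For average error the batch is $\mathcal M_l\times\mathbb F$, and for maximal error it is $\{m_l\}\times\mathbb F$. A batch has at least $2^{n\sigma_l}$ elements. There are $2^{O(n)}$ ways to choose one batch for each flow.

The main key is $c=(c_0,\dots,c_L)$, where $c_l$ consists of $\lceil nk_l\rceil$ uniform bits. Draw *centres* $u_l(c_l,\mu)$ independently from $P_{U_l}^n$. For $1\le j\le2^{\lceil ns_l\rceil}$, draw *satellites* $x_l(c,\mu,j)$ from $P_{X_l|U_l}^n(\cdot\,|\,u_l(c_l,\mu))$, independently given the centres. The sender picks $j_l$ privately and uniformly, and transmits $x_l(c,\mu_l,j_l)$.

*Decoding.* On receiving $y$, the decoder of flow $l$ *lists* $\mu$ if

$$
\hat I(u_l(c_l,\mu);y)\ge R_l+\eta\quad\text{or}\quad \hat I(x_l(c,\mu,j);y)\ge R_l+s_l+\eta\ \text{ for some }j .
$$

It discards the listed pairs whose tags are wrong. If exactly one pair remains, it outputs that pair's message.

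*Step 1: all lists are short.* Fix $l$, $c$ and $y$. The events that the different $\mu$ are listed are independent. Each satellite has marginal law $p_l^n$. So by (F1), the probabilities of these events sum to at most $2^{-n\eta/2}$ for large $n$. At least $\ell$ of them occur with probability at most $2^{-n\eta\ell/2}$. There are $2^{O(n)}$ triples $(l,c,y)$. Hence for a large enough constant $\ell$, all lists have fewer than $\ell$ entries with probability tending to one.

*Step 2: the centres cover the source.* Fix a flow and a batch. As $c_l$ varies and $\mu$ ranges over the batch, we obtain independent centres $u_1,\dots,u_N$, with $N\ge2^{n(k_l+\sigma_l)}$. Put

$$
\rho(u,x)=\frac{P^n_{U|X}(u|x)}{P^n_U(u)},\qquad
\mathcal G(x,y)=\{u:\ \|T_{uxy}-P_{U|X}T_{xy}\|_1\le n^{-1/3}\}.
$$

We claim that, with probability tending to one,

$$
\frac1N\sum_{i=1}^N\rho(u_i,x)\,\mathbf 1\{u_i\in\mathcal G(x,y)\}\ge1-o(1) \tag{6}
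$$

uniformly over all flows, all batches, all $x\in\mathcal T$ and all $y$.

If $U$ is constant, the left side equals 1. Otherwise each summand has mean $P_{U|X}^n(\mathcal G(x,y)\,|\,x)$. By Chebyshev's inequality this is $1-O(n^{-1/3})$, uniformly in $x$ and $y$. Each summand is at most $2^{n(I(U;X)+o(1))}$, since a nonzero summand requires $T_{ux}$ to be close to $P_{UX}$ and to have no larger support. By condition 1 and (F2) with $a=1/n$, the probability that (6) fails is doubly exponentially small. A union bound over $2^{O(n)}$ cases proves the claim.

*Step 3: the true message is listed.* Call a transmission *good* if for every $l$ the centre $u_l$, the input $x_l$ and the output $y_l$ satisfy

$$
x_l\in\mathcal T_l,\qquad d_l^n(x_l,y_l)\le nD_l,\qquad u_l\in\mathcal G(x_l,y_l).
$$

Every limit point of the joint types of such triples has the form $p_l(x)P_{U_l|X_l}(u|x)V(y|x)$, with $\mathsf E\,d_l\le D_l$. By (5), for large $n$ a good transmission puts every true tagged message on its list.

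Fix centres that satisfy (6), a medium $w\in\mathcal W_n$, and a batch for each flow. Let $g$ be the probability of a good transmission. It is a function of the satellites.

The pairs $(c_l,\mu_l)$ are independent across flows, and $P^n_{X|U}(x|u)=p^n(x)\rho(u,x)$. So the mean of $g$ over the satellites is

$$
\sum_{\mathbf x,\mathbf y}w(\mathbf y|\mathbf x)\prod_l\Big[p_l^n(x_l)\,\mathbf 1\{x_l\in\mathcal T_l,\ d_l^n(x_l,y_l)\le nD_l\}\ \frac1{N_l}\sum_i\rho(u_{l,i},x_l)\mathbf 1\{u_{l,i}\in\mathcal G(x_l,y_l)\}\Big].
$$

By (6) and (3), this is $1-o(1)$, uniformly in $w$ and in the batches.

Changing one satellite changes $g$ by at most the probability that this satellite is transmitted. That probability is at most $2^{-n(\gamma+\delta)}$, and these probabilities sum to one for each flow. By (F3),

$$
\Pr(g<\mathsf Eg-1/n)\le\exp\big(-2\cdot2^{n(\gamma+\delta)}/(Ln^2)\big).
$$

For large $n$ we have $|\mathcal W_n|\le2^{2^{n(\gamma+\delta/2)}}$. A union bound shows that, with probability tending to one, $g=1-o(1)$ for all media and all batches. Fix a codebook with this property and with the property of Step 1.

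*Step 4: the tags remove false entries.* Given the tagged messages, $c$ and the outputs, $A_l$ is still uniform. Let $(m,t)$ be the true pair of flow $l$. A listed pair $(m',t')$ with $m'\ne m$ survives only if $m'(A_l)-m(A_l)=t'-t$. This equation has at most $nR_l$ solutions. A pair $(m,t')$ with $t'\ne t$ never survives. So a false entry survives with probability at most $\ell R_l/n$. ∎

The converse needs two lemmas about a single flow. The first says that few inputs are mapped into small sets by all the relevant channels.

**Lemma 3.** *Let $0<R<r\le b$ and $\delta>0$. There are a finite nonempty set $\mathcal V'$ of channels with dyadic rational entries, and a number $\varepsilon\in(0,1/3)$, with these properties.*

*(a) Each $V\in\mathcal V'$ has $I(X;Y_V)\le b+\delta$, and its expected distortion is either less than $D$ or equal to zero.*

*(b) Let $n$ be large. For each $V\in\mathcal V'$, let $f_V:\mathcal Y^n\to[0,1]$ satisfy $q_V^nf_V\le2n2^{-nR}$. Then the set*

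$$
A=\{x\in\mathcal T:\ V^nf_V(x)\ge1-3\varepsilon\text{ for all }V\in\mathcal V'\}
$$

*satisfies $p^n(A)\le2^{-n(\varphi(R,b)-\delta)}$.*

**Proof.** Take $\theta<R$ as in Lemma 1. For any pair $(U,X')$, we have $I(U;Y'_V)=H(Y'_V)-H(Y'_V|U)$. This is uniformly continuous in $V$, with a modulus that does not depend on the pair.

Take a fine finite net in $\mathcal V(b)$. Mix each member with a small multiple of the zero-distortion map. Then round its entries finely to dyadic rationals, without enlarging its support. This gives a set $\mathcal V'$ that satisfies (a). Moreover, for each channel in $\mathcal V(b)$, some member of $\mathcal V'$ gives the same value of $I(U;Y'_V)$ to within $\theta/2$, for all pairs $(U,X')$. Put $\varepsilon=\theta/(12R)$.

Suppose that $A$ is nonempty, and let $Z^n$ have law $p^n(\cdot\,|A)$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $Z^n$. Put $U=(J,Z^{J-1})$ and $X'=Z_J$. The law $p'$ of $X'$ is within $n^{-1/3}$ of $p$. The chain rule for divergence gives

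$$
-\tfrac1n\log p^n(A)=\tfrac1nD(P_{Z^n}\|p^n)=I(U;X')+D(p'\|p)\ge I(U;X'). \tag{7}
$$

Pass $Z^n$ through $V^n$, where $V\in\mathcal V'$, and call the output $Y^n$. Then $\mathsf Ef_V(Y^n)\ge1-3\varepsilon$. Data processing for the randomized test $f_V$ gives

$$
D(P_{Y^n}\|q_V^n)\ge(1-3\varepsilon)(nR-\log 2n)-1 .
$$

In the other direction, $Y^{i-1}-Z^{i-1}-Y_i$ is a Markov chain. By the chain rule and convexity,

$$
\tfrac1nD(P_{Y^n}\|q_V^n)\le\tfrac1n\sum_i\mathsf E\,D(P_{Y_i|Z^{i-1}}\|q_V)\le I(U;Y'_V)+D(p'\|p).
$$

Since $D(p'\|p)\to0$, we get $I(U;Y'_V)\ge R-\theta/2$ for all $V\in\mathcal V'$ when $n$ is large. Hence $I(U;Y'_V)\ge R-\theta$ for all $V\in\mathcal V(b)$. Lemma 1 and (7) complete the proof. ∎

The second lemma says that a small decoding set, seen through a channel, has a short description.

**Lemma 4.** *Let $\delta,\varepsilon\in(0,1)$ and $I(X;Y_V)\le b+\delta$. Put $N=\lceil2^{n(b+3\delta)}\rceil$. Let $\lambda_V(x,y)$ be the ratio $V^n(y|x)/q_V^n(y)$, rounded down to a multiple of $2^{-n}$, if that ratio is defined and at most $2^{n(b+2\delta)}$. Let it be zero otherwise.*

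*For all large $n$, the following holds for every $\beta>0$ and every $f:\mathcal Y^n\to[0,1]$ with $q_V^nf\le\beta$. There is a list $y_1,\dots,y_k$ with $k\le2N\beta$ such that*

$$
\Big|V^nf(x)-\frac1N\sum_{i=1}^k\lambda_V(x,y_i)\Big|\le\varepsilon\qquad\text{for all }x\in\mathcal T .
$$

**Proof.** Draw $N$ sequences independently from $q_V^n$, and keep a drawn sequence $y$ with probability $f(y)$. By Markov's inequality, at most $2N\beta$ are kept with probability at least $1/2$.

Fix $x\in\mathcal T$. Each draw contributes $\lambda_V(x,y)$ if it is kept and zero otherwise. The contributions are i.i.d., lie in $[0,2^{n(b+2\delta)}]$, and have mean at most 1.

Under $V^n(\cdot|x)$, the logarithm of the ratio is a sum of independent bounded terms. Its mean is $nI(X;Y_V)+o(n)$. So truncation and rounding move the mean contribution away from $V^nf(x)$ by only $o(1)$, uniformly in $x$ and $f$.

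By (F2), the average contribution deviates from its mean by more than $\varepsilon/2$ with probability at most $2\exp(-\varepsilon^22^{n\delta}/12)$. A union bound over $x$ shows that some outcome has both required properties. ∎

We can now prove the main result.

**Theorem 5.** *Let $\gamma\ge0$, and let $0\le R_l<r_l$ for all $l$. Under either error criterion,*

$$
K^*(\mathbf R,\gamma)=\inf\{K\ge0:\ K\ge\Psi(K)\},
$$

*where $\Psi$ is given by (4). If $\gamma+R_l-\sigma_l<r_l$ for every $l$, then $O(\log n)$ key bits suffice.*

**Proof.** Call the infimum $K_0$. Since $\Psi$ is nonincreasing, $K\ge\Psi(K)$ for $K>K_0$, and $K<\Psi(K)$ for $0\le K<K_0$. For a number $K'$ chosen below, write

$$
b_l=\gamma-K'+R_l-\sigma_l,\qquad\varphi_l=\varphi_l(R_l,b_l).
$$

*Sufficiency.* Let $K>K_0$. Choose $K'\in(K_0,K)$, and choose $\delta>0$ with $K'+L\delta<K$. By Lemma 1, there are variables $U_l$ with $I(U_l;X_l)<\varphi_l+\delta$ and with $I(U_l;Y_V)>R_l$ for all $V\in\mathcal V_l(b_l)$. Set

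$$
k_l=[\varphi_l-\sigma_l]^++\delta,\qquad k_0=K'-\Psi(K'),\qquad s_l=[\gamma-K'-\sigma_l]^+ .
$$

Then $\kappa=K'+L\delta<K$, and conditions 1 and 2 of Theorem 2 hold.

For condition 3, consider a channel that meets the distortion level. If it lies in $\mathcal V_l(b_l)$, then $I(U_l;Y_V)>R_l$. If it does not, then $I(X_l;Y_V)>b_l$, and also $I(X_l;Y_V)\ge r_l>R_l$. Since $R_l+s_l=\max\{R_l,b_l\}$, condition 3 holds in both cases.

For the last claim of the theorem, take every $U_l$ constant and $\kappa=0$. Take $s_l=[\gamma-\sigma_l+\delta]^+$, with $\delta$ so small that $R_l+s_l<r_l$.

*Necessity.* Let $0\le K<K_0$. Choose $K'\in(K,K_0)$, and choose $\delta\in(0,1)$ with $(L+4)\delta<K'-K$. Let

$$
\mathcal S=\{l:\ \varphi_l>\sigma_l\}.
$$

Then $\sum_{l\in\mathcal S}(\varphi_l-\sigma_l)=\Psi(K')>K'$, so $\mathcal S$ is nonempty. For $l\in\mathcal S$ we have $\varphi_l>0$, and hence $0<R_l<r_l\le b_l$. In particular, $\gamma>K'$.

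For each $l\in\mathcal S$, take $\mathcal V'_l$ from Lemma 3, and let $\varepsilon$ be the least of the resulting constants. Take $N_l$ and $\lambda_{l,V}$ from Lemma 4, with $b=b_l$.

*Step 1: the family.* We define the family before any code is chosen. For $l\in\mathcal S$ and $V\in\mathcal V'_l$, it contains the memoryless medium $w_{l,V}$. This medium applies $V^n$ to flow $l$ and the zero-distortion maps to the other flows.

The remaining media are indexed by tables. Label the key values by integers from 1 to $\lfloor2^{nK}\rfloor$. A *record* is a tuple $(l,V,c,m,y)$, where $l\in\mathcal S$, $V\in\mathcal V'_l$, $c$ is a key value, $m\in\mathcal M_l$ and $y\in\mathcal Y_l^n$. A *table* is a list of at most $2^{n(\gamma-\delta)}$ records. Each table defines

$$
F_{l,V,c,m}(x)=\frac1{N_l}\sum_{\text{records }(l,V,c,m,y)}\lambda_{l,V}(x,y),
$$

$$
A_{l,c,m}=\{x\in\mathcal T_l:\ F_{l,V,c,m}(x)\ge1-2\varepsilon\text{ for all }V\in\mathcal V'_l\},
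$$

$$
G=\bigcup_c\Big\{\mathbf x:\ x_l\in\bigcup_mA_{l,c,m}\text{ for all }l\in\mathcal S\Big\}.
$$

The *blocking medium* of the table outputs a fixed tuple $\mathbf y^0$ if $\mathbf x\in G$, or if $x_l\notin\mathcal T_l$ for some $l$. On all other inputs it applies the zero-distortion maps. We include it in $\mathcal W_n$ if the sources fall in $G$ with probability at most $1/n$.

The family is admissible. For the memoryless media this follows from Lemma 3(a) and the law of large numbers, and for the blocking media it holds by construction. There are $2^{O(n)}$ possible records, so the exponent is at most $\gamma-\delta$.

Suppose that this family has reliable codes of rates $\mathbf R$ and key rate $K$. We construct a table whose blocking medium defeats them.

*Step 2: the decoding functions.* Let the messages be uniform. Under either criterion, the error probability then tends to zero.

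Consider $w_{l,V}$. The other flows into the receiver of flow $l$ come from users other than the sender of flow $l$. So the estimate of $M_l$ is a function of $C$, of $Y_l^n$, and of the messages and private randomness of the users other than that sender. This last collection is independent of the key, and of the message, input and output of flow $l$.

Averaging over that collection gives functions $f_{l,V,c,m}(y)$, the probability of estimate $m$ given key $c$ and output $y$. Write $\xi_l$ for the input that the code feeds to flow $l$. Then

$$
\sum_mf_{l,V,c,m}\le1,\qquad \mathsf E\big[V^nf_{l,V,C,M_l}(\xi_l)\big]\to1 .
$$

Call $(l,c,m)$ *light* if $q_V^nf_{l,V,c,m}\le2n2^{-nR_l}$ for all $V\in\mathcal V'_l$. For fixed $l$ and $c$, the first relation shows that all but a fraction $|\mathcal V'_l|/n$ of the messages are light.

Let $\mathcal E$ be the event that, for every $l\in\mathcal S$, the triple $(l,C,M_l)$ is light and

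$$
V^nf_{l,V,C,M_l}(\xi_l)\ge1-\varepsilon\qquad\text{for all }V\in\mathcal V'_l .
$$

Markov's inequality gives $\Pr(\mathcal E)\to1$. The event $\mathcal E$ concerns only the key, the messages and the inputs, so its probability does not depend on the medium.

*Step 3: the messages to be attacked.* Fix $l_0\in\mathcal S$. For average error, attack all message vectors.

For maximal error, pair up the message vectors by flipping the last bit of the message of flow $l_0$. By averaging, some pair $\mathbf m,\mathbf m'$ has both $\Pr(\mathcal E|\mathbf m)$ and $\Pr(\mathcal E|\mathbf m')$ at least $1-2\Pr(\mathcal E^c)$. Attack only these two vectors.

In either case, at most $2\cdot2^{n\sigma_l}$ messages of flow $l$ occur in attacked vectors. Call them the attacked messages.

*Step 4: the table.* Consider each light triple $(l,c,m)$ with $m$ attacked, and each $V\in\mathcal V'_l$. Apply Lemma 4 to $f_{l,V,c,m}$ with $\beta=2n2^{-nR_l}$, and enter the resulting list as records. The total number of records is at most

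$$
O(n)\sum_{l\in\mathcal S}2^{n(K+\sigma_l+b_l+3\delta-R_l)}=O(n)\,2^{n(\gamma+K-K'+3\delta)} .
$$

This is less than $2^{n(\gamma-\delta)}$ for large $n$, so we have a table.

For a triple that was not considered, $A_{l,c,m}$ is empty. For one that was, Lemma 4 shows that every $x\in A_{l,c,m}$ has $V^nf_{l,V,c,m}(x)\ge1-3\varepsilon$ for all $V\in\mathcal V'_l$. By Lemma 3,

$$
p_l^n(A_{l,c,m})\le2^{-n(\varphi_l-\delta)}.
$$

The sources are independent. So they fall in $G$ with probability at most

$$
2^{nK}\prod_{l\in\mathcal S}2\cdot2^{n\sigma_l}\,2^{-n(\varphi_l-\delta)}\le2^L\,2^{-n(K'-K-L\delta)} .
$$

This is less than $1/n$ for large $n$. The blocking medium of this table therefore belongs to $\mathcal W_n$.

*Step 5: the contradiction.* Suppose that an attacked vector is sent and that $\mathcal E$ occurs. If some input is atypical, it is blocked. Otherwise Lemma 4 gives $\xi_l\in A_{l,C,M_l}$ for every $l\in\mathcal S$, and the input is again blocked. So the output is $\mathbf y^0$ with probability tending to one.

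If the output were always $\mathbf y^0$, the law of the estimate of $M_{l_0}$ would not depend on $M_{l_0}$. Hence the average error probability tends to one. Under maximal error, one of $\mathbf m,\mathbf m'$ has error probability at least $1/2-o(1)$. Both conclusions contradict reliability. ∎

*Note:* The necessity proof allows a user to encode its outgoing flows jointly and to decode its incoming flows jointly. The codes of Theorem 2 do neither.

## 7. Application: the cost of separation

We first locate the point at which common randomness becomes expensive.

**Theorem 6.** *Use average error, and let $0\le R_l<r_l$ for all $l$. If $\gamma<\min_lr_l$, then $O(\log n)$ key bits suffice. If some flow has $D_l>0$, $R_l>0$ and $r_l<\gamma$, then $K^*(\mathbf R,\gamma)>0$.*

**Proof.** The first statement is part of Theorem 5. For the second, consider the given flow and fix $b\in(r,\gamma)$.

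Mix an optimal test channel with weight $\tau_1$ of the zero-distortion map and weight $\tau_2$ of a constant map. Choose small positive weights with $\tau_1H(X)\le b-r$ and $\tau_2\max d\le\tau_1D$. By convexity, the mixture $V$ lies in $\mathcal V(b)$. By convexity and data processing, $I(U;Y_V)\le(1-\tau_2)I(U;X)$ for all $U$.

Hence $\varphi(R,b)\ge R/(1-\tau_2)$. So $\Psi(K)\ge\tau_2R$ whenever $K\le\gamma-b$. Theorem 5 gives $K^*\ge\min\{\tau_2R,\gamma-b\}>0$. ∎

*Definition:* A *separation architecture* consists of a fixed-rate source code for each flow, followed by codes that are reliable over the family in the chosen sense. A key rate *suffices for separation* if, for every admissible family of exponent at most $\gamma$ and all levels $D'_l>D_l$, some separation architecture with that key rate satisfies (3) with the levels $D'_l$. Let $K_{\rm sep}(\gamma)$ be the infimum of these key rates.

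**Theorem 7.** *Under either criterion,*

$$
K_{\rm sep}(\gamma)=\sup\{K^*(\mathbf R,\gamma):\ R_l<r_l\text{ for all }l\}.
$$

*Suppose in addition that each flow has a test channel that attains $r_l$ and has pairwise distinct rows. Then $K_{\rm sep}(\gamma)$ equals (1) under average error and (2) under maximal error.*

**Proof.** Let $D'_l>D_l$. Since $r_l>0$, we have $R_{X_l}(D'_l)<r_l$. Choose $R_l$ strictly between these numbers, and take a source code for level $D'_l$ whose rate is below $R_l$. Under maximal error, its index can be sent as it is.

Under average error, the index must be made nearly uniform. Suppose that it takes $J$ values, with probabilities $\pi_j$. Assign disjoint sets of $\lfloor\pi_j|\mathcal M_l|\rfloor$ messages to the values $j$. The sender privately picks a uniform member of the appropriate set, or sends a fixed message if that set is empty. An empty set occurs with probability at most $J/|\mathcal M_l|$. The message is within $J/|\mathcal M_l|$ of uniform in total variation. This ratio tends to zero, so $K_{\rm sep}$ is at most the supremum.

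Conversely, fix $R_l<r_l$. For $D'_l$ close to $D_l$ we have $R_{X_l}(D'_l)>R_l$. By the converse to the rate-distortion theorem, a separation architecture must then contain reliable codes of rates at least $\mathbf R$. This proves the first statement.

Now let $V$ be an optimal test channel with distinct rows, and let $\delta>0$ be small. On the compact set of input laws with entropy at least $\delta$, the mutual information across $V$ has a positive minimum. So there is a constant $a$ such that, for every $U$,

$$
H(X|U)\le\delta+aI(X;Y_V|U)=\delta+a\big(r-I(U;Y_V)\big).
$$

Since $V\in\mathcal V(b)$ for every $b\ge r$, it follows that

$$
\varphi(R,b)\to H(X)\quad\text{as }R\uparrow r,\ \text{ uniformly in }b\ge r. \tag{8}
$$

Consider average error and fix $K>0$. Only the flows in $\mathcal S_K=\{l:r_l\le\gamma-K\}$ contribute to $\Psi(K)$. By (8),

$$
\Psi(K)\to\sum_{l\in\mathcal S_K}(H_l-r_l)\qquad\text{as }\mathbf R\uparrow\mathbf r .
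$$

If $K$ is less than (1), a maximizing set in (1) is contained in $\mathcal S_K$, and this limit exceeds $K$. If $K$ is greater than (1), the limit is less than $K$. This is clear if $\mathcal S_K$ is empty, and otherwise follows by taking $\mathcal S=\mathcal S_K$ in (1). Theorem 5 and monotonicity in $\mathbf R$ now give (1).

Under maximal error, flow $l$ contributes to $\Psi(K)$ only when $\gamma-K+R_l\ge r_l$. If $K\ge\gamma$, no flow contributes. If $K<\gamma$, this inequality holds for all flows once $\mathbf R$ is close to $\mathbf r$, and $\Psi(K)\to\sum_lH_l$ by (8). This gives (2). ∎

The families that force these costs can be taken to consist of media of bounded complexity.

**Theorem 8.** *Let $\gamma>0$. Theorems 5, 6 and 7 remain true if families of exponent at most $\gamma$ are replaced by families whose members, for large $n$, are computed by Boolean circuits with at most $2^{n\gamma}$ gates. Gates have fan-in at most two, and a fair random bit counts as a gate.*

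**Proof.** There are $2^{O(n2^{n\gamma})}$ such circuits, so such a family has exponent at most $\gamma$. This gives sufficiency.

For necessity, consider the family in the proof of Theorem 5. Its memoryless media have dyadic entries, so they need $O(n)$ gates. The number $2^n\lambda_{l,V}(x,y)$ is an integer of $O(n)$ bits, and it depends only on the joint type of $(x,y)$. It can therefore be computed with polynomially many gates. The same is true of membership in $\mathcal T_l$. Membership in $G$ is decided by adding these integers and comparing the sums with fixed thresholds. So a blocking medium needs $n^{O(1)}2^{n(\gamma-\delta)}$ gates. ∎

## 8. Discussion and Conclusion

We have determined how common randomness trades against ignorance of the medium. Four examples show the shape of the answer. They use average error unless stated otherwise.

*One binary flow.* Let the source be a fair bit, with Hamming distortion and $0<D<1/2$. Then $r=1-h(D)$. Write $\alpha*D=\alpha(1-D)+(1-\alpha)D$, and let $R=1-h(\alpha*D)$ with $0<\alpha<1/2$.

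For every $b\ge r$ we have $\varphi(R,b)=1-h(\alpha)$. For the upper bound, let $U$ be $X$ flipped with probability $\alpha$, and apply Fano's inequality. For the lower bound, apply Mrs. Gerber's lemma (Wyner and Ziv, 1973) to the binary symmetric channel with crossover probability $D$. Thus

$$
K^*(R,\gamma)=\min\{h(\alpha*D)-h(\alpha),\ [\gamma-r]^+\}.
$$

With a fixed key rate $K<h(D)$, every rate below $r$ is available while $\gamma<r+K$. As $\gamma$ passes $r+K$, the guaranteed rate drops discontinuously.

*Many binary flows.* For $L$ flows of this kind, separation costs $\min\{Lh(D),[\gamma-r]^+\}$. At $\gamma=1$, the key rate $h(D)$ that one flow needs is enough for any number of flows. For large $\gamma$, every flow needs its own share. Under maximal error the cost is $\min\{L,\gamma\}$.

*An intermediate regime.* In the first example, $\varphi$ depends on $b$ only through whether $b\ge r$. This is not so in general. Let $X$ be a pair of independent fair bits. Let an error cost 2 in the first bit and 1 in the second, and let $D=11/15$.

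A channel with bit error rates $e_1,e_2$ has $I(X;Y)\ge2-h(e_1)-h(e_2)$. Under the distortion constraint, this bound is uniquely minimized at $(1/5,1/3)$, where it is attained. Fix $e\in(1/5,11/45)$. For $\gamma$ slightly above $r$, every channel in $\mathcal V(\gamma)$ has $e_1\le e$. Let $U$ be a noisy copy of the first bit, and use $K^*\le\Psi(0)$. Together with Theorem 6, this gives

$$
0<K^*(R,\gamma)\le\big((1-2e)^{-2}-1+o(1)\big)R\qquad\text{as }R\to0 .
$$

Now let $\gamma\ge4$. For $K\le2$, the set $\mathcal V(\gamma-K)$ contains the product of two binary symmetric channels with crossover probability $11/45$. The vector form of Mrs. Gerber's lemma gives $I(U;Y)\le(23/45)^2I(U;X)$ for this channel. Hence

$$
K^*(R,\gamma)\ge\big((45/23)^2-1\big)R,
$$

which is a larger multiple of $R$. So for $\gamma$ slightly above $r$ and small $R$, the cost is strictly below both $\gamma-r$ and its value for large $\gamma$.

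*Some key is needed even for small families.* The $O(\log n)$ in Theorem 6 cannot be replaced by zero. Take one fair-bit flow with $1/4<D<1/2$. For each $z\in\{0,1\}^n$, let a medium output $x_t$ or $z_t$ with equal probability, independently at each time $t$. This family is admissible and has exponent zero.

Suppose that there is no key. Send message $m$, and draw $z$ as the encoder's output for message $m'$. The output law is symmetric in $m$ and $m'$. By the usual symmetrization argument, any code with at least two messages has average error at least $1/4$ on some member of the family.

The results have limits. Our codes replace all the flows, and they do not reproduce the input law exactly. They therefore lack a property of the scheme of Agarwal and Mitter (2010), which leaves other traffic unchanged in distribution. We give no cardinality bound for $U$. We have also not treated a layer that uses the network interactively, where the users could try to learn the medium before coding for it.

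## References

Agarwal, M. and Mitter, S. (2010). Architecture for communication with a fidelity criterion in unknown networks. arXiv:1002.1300.

Agarwal, M., Mitter, S. and Sahai, A. (2013). A universal, operational theory of unicast multi-user communication with fidelity criteria. arXiv:1302.5860.

Agarwal, M., Sahai, A. and Mitter, S. (2006). Coding into a source: a direct inverse rate-distortion theorem. arXiv:cs/0610142.

Ahlswede, R. (1978). Elimination of correlation in random codes for arbitrarily varying channels. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 44.

Ahlswede, R., Gács, P. and Körner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 34.

Bauwens, B. and Zimand, M. (2020). Universal codes in the shared-randomness model for channels with general distortion capabilities. arXiv:2007.02330.

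Cheraghchi, M. and Guruswami, V. (2016). Capacity of non-malleable codes. *IEEE Trans. Inf. Theory*, 62.

Dey, B. K., Jaggi, S. and Langberg, M. (2019). Sufficiently myopic adversaries are blind. *IEEE Trans. Inf. Theory*, 65.

Dikshtein, M., Weinberger, N. and Shamai, S. (2022). The compound information bottleneck outlook. arXiv:2205.04567.

Guruswami, V. and Smith, A. (2016). Optimal rate code constructions for computationally simple channels. *J. ACM*, 63.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 39.

Jeon, J., Lee, M. and Lim, S. H. (2026). On the information-theoretic limits of latent-space watermarking through pretrained generators. arXiv:2609.24377.

Langberg, M. (2004). Private codes or succinct random codes that are (almost) perfect. *Proc. 45th IEEE FOCS*.

Tian, C., Chen, J., Diggavi, S. and Shamai, S. (2014). Optimality and approximate optimality of source-channel separation in networks. *IEEE Trans. Inf. Theory*, 60.

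Wang, Y. and Moulin, P. (2008). Perfectly secure steganography: capacity, error exponents, and code constructions. *IEEE Trans. Inf. Theory*, 54.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 21.

Wyner, A. D. and Ziv, J. (1973). A theorem on the entropy of certain binary sequences and applications: Part I. *IEEE Trans. Inf. Theory*, 19.
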